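# The Asymptotically Optimal Linear Convergence Rate of Parallel Proximal Point Algorithms under Quadratic Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider closed convex functions that satisfy a global quadratic growth condition with known constant $\mu_{\mathrm q}$ and are accessed through proximal mappings with parameter at most $\lambda$. Put $q=2\lambda\mu_{\mathrm q}$. We determine, to leading order as $q\to0$, the best dimension-independent linear rate of deterministic methods that may evaluate several proximal mappings per round. The optimal contraction factor for the squared distance to the solution set is $1-(\sqrt K+o(1))\sqrt q$ per round, where $K$ is the best constant in a Hardy–Sobolev inequality and $0.853<\sqrt K<0.861$. Every constant below $\sqrt K$ is attained with a number of evaluations per round that does not depend on $q$. The corresponding constant under strong convexity is $2$, so quadratic growth is strictly harder. With one evaluation per round, a generalized proximal point algorithm with inertia attains the constant $2\sqrt2-2$, which exceeds $96\%$ of $\sqrt K$.

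**Keywords.** Generalized proximal point algorithm, Quadratic growth, Oracle complexity, Hardy–Sobolev inequality.

## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1.1}$$

where $f$ is proper, closed and convex, with optimal value $f^*$ and solution set $S\ne\emptyset$. The proximal point algorithm (PPA) of Martinet [9] and Rockafellar [14] iterates the mapping

$$\operatorname{prox}_{\lambda,f}(x)=\arg\min_y\Big\{f(y)+\frac1{2\lambda}\|y-x\|^2\Big\}.$$

Its relaxed form [5], the generalized proximal point algorithm (GPPA), is

$$x_{k+1}=(1-\gamma_k)x_k+\gamma_k\operatorname{prox}_{\lambda_k,f}(x_k),\qquad 0<\lambda_k\le\lambda.\tag{1.2}$$

Linear convergence does not require strong convexity. It suffices to have quadratic growth,

$$\mu_{\mathrm q}\operatorname{dist}^2(x,S)\le f(x)-f^*\qquad\forall x\in\mathbb R^n.\tag{QG}$$

Put $q=2\lambda\mu_{\mathrm q}$. The PPA then contracts the squared distance to $S$ by the factor $1/(1+q)$; see Liao, Ding and Zheng [8]. Xian and Guo [17], motivated by the acceleration that relaxation gives in practice, extended this analysis to (1.2) with $\gamma_k\in(0,1]$. Their factor is smallest at $\gamma_k=1$. This raises the question of how much acceleration (QG) permits at all.

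Say that a method has *exponent* $c$ if its worst-case contraction factor per round, for the squared distance or the function value gap, is $1-(c+o(1))\sqrt q$ as $q\to0$. Through the Moreau envelope, the same terminology applies to gradient methods with condition number $1/q$. Under strong convexity the optimal exponent is $2$, by Van Scoy, Freeman and Lynch [15] and Drori and Taylor [4].

Under (QG), restarting gives the exponent $1/e$ [11]. Heavy-ball schemes give $2/(3\sqrt3)$ for general solution sets [1] and $2-\sqrt2\approx0.586$ when the minimizer is unique [2]. Long relaxation schedules accelerate (1.2) without inertia, but only partially [16]. To our knowledge, the only limit known for small $q$ was the exponent $2$ inherited from strongly convex functions. In particular, it was not known whether (QG) is as good as strong convexity in this regime.

We show that it is not. For methods that may evaluate several proximal mappings in parallel, the optimal exponent is $\sqrt K$, where

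$$K=\sup\left\{\frac{\big(\int_0^1u(t)^4\,t^{-2}\,dt\big)^{1/2}}{\int_0^1u'(t)^2\,dt}\ :\ u\in H^1(0,1),\ u(0)=0,\ u\not\equiv0\right\}.\tag{1.3}$$

This statement concerns deterministic methods that know $q$, in unrestricted dimension. The method that approaches $\sqrt K$ allows any solution set, and the matching lower bound holds even for a unique minimizer. For one evaluation per round we do not determine the exact exponent, but we confine it to $[2\sqrt2-2,\sqrt K]\subset[0.828,0.861]$.

Several ingredients come from earlier work. The energy in Theorem 3.1 is modeled on the heavy-ball energies of [1, 2]. The gain from over-relaxing an accelerated step appears in [6, 7, 13]. Theorem 3.3 couples several accelerated proximal sequences of Güler's type [6] by a follow-the-regularized-leader argument. The lower bound uses the chain and rotation technique of Nemirovsky and Yudin [12], and chains built from maxima of affine functions underlie Drori's exact bound [3].

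Section 2 fixes the model and establishes the properties of $K$ that we need. Section 3 presents the two methods and the lower bound. Section 4 concludes.

## 2. Preliminaries

We write $\Pi_S$ for the projection onto $S$ and put $\Delta(x)=f(x)-f^*$. Replacing $f$ by $\lambda f$, we assume $\lambda=1$ and abbreviate $\operatorname{prox}=\operatorname{prox}_{1,f}$. Recall that $x-\operatorname{prox}(x)\in\partial f(\operatorname{prox}(x))$.

**Definition 2.1.** The class $\mathcal F_q$ consists of all proper closed convex functions, on any $\mathbb R^n$, such that $S\neq\emptyset$ and $\Delta(x)\ge\frac q2\operatorname{dist}^2(x,S)$ for all $x$.

**Definition 2.2.** An *$M$-parallel method* is a deterministic procedure that is given $q$, a starting point $x_0$ and a number of rounds $N$. In each round it submits at most $M$ pairs $(x,\lambda')$ with $0<\lambda'\le1$. For each pair it receives $\operatorname{prox}_{\lambda',f}(x)$ and the value of $f$ there. After $N$ rounds it returns a point $x_N$. The queries and the output may depend arbitrarily on the answers from earlier rounds.

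The first lemma describes a maximizer of (1.3).

**Lemma 2.3.** *We have $0.728<K\le20/27$. The supremum in (1.3) is attained by a strictly increasing $u\in C^1[0,1]$ with $u(1)=1$ such that $\alpha(t)=tu'(t)/u(t)$ is nonincreasing and*

$$\Theta(t):=1+\int_t^1\Big(\frac{u^4}{s^2}-2Ku'^2\Big)ds-\big(1-u(t)^2\big)\int_0^t\frac{u^2}{s^2}\,ds\ \ge0\qquad\forall t\in[0,1].\tag{2.1}$$

*Proof.* Write $I=\int_0^1u'^2$ and $J=\int_0^1u^4/t^2$. The choice $u=2t-t^2$ gives $I=4/3$ and $J=33/35$, so $K>0.728$.

Since $u(t)^2\le tI$, weak compactness and dominated convergence give a maximizer. Replacing $u'$ by $|u'|$ and scaling, we may assume that $u$ is nondecreasing and $u(1)=1$. The Euler–Lagrange equation is $u'(t)=(I/J)\int_t^1u^3/s^2\,ds$. Hence $u$ is concave, strictly increasing and $C^1$ on $[0,1]$, with $u'(1)=0$. Differentiation verifies that

$$\frac{u^4}{t}+\frac{2J}{I}\,tu'^2=\int_0^t\Big(\frac{2J}{I}u'^2-\frac{u^4}{s^2}\Big)ds.\tag{2.2}$$

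At $t=1$ this gives $J=1$, and therefore $J/I=K$.

Put $x=1-\alpha\in[0,1]$ and $V=u^2/K$, and let a dot denote $t\,d/dt$. Then

$$\dot V=2(1-x)V,\qquad \dot x=V-x(1-x),$$

and $x\to0$ as $t\to0$. Let $\varphi(x)=3x-\frac95x^2+\frac1{10}x^3+\frac1{20}x^4$ and $W=V-\varphi(x)$. A direct computation gives

$$\dot W=\big(2-2x-\varphi'(x)\big)W+\frac{x^3}{200}\big(4-10x+42x^2-7x^3-2x^4\big).$$

The last term is nonnegative, and the coefficient of $W$ tends to $-1$ as $t\to0$. If $W$ were negative somewhere, Gronwall's inequality would force $W\to-\infty$ as $t\to0$. Since $W$ is bounded, $V\ge\varphi(x)$ everywhere. At $t=1$ this reads $1/K\ge27/20$. Since $\varphi(x)\ge x(1-x)$, it also gives $\dot x\ge0$. Thus $\alpha$ is nonincreasing, that is, $u$ is log-concave as a function of $\log t$.

Next, $u-tu'=K^{-1}\int_0^tu^3/s\,ds$, so

$$\frac xV=\int_0^\infty\Big(\frac{u(te^{-y})}{u(t)}\Big)^3dy.$$

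By log-concavity this ratio is nondecreasing in $t$. It equals $K$ at $t=1$, so

$$u^2\ge1-\alpha.\tag{2.3}$$

Finally, put $G(t)=\int_0^tu^2/s^2\,ds$. By (2.1) and (2.2), $\Theta(0)=0$ and

$$\Theta=\frac{u^2}{t}(u^2+2K\alpha^2)-(1-u^2)G,\qquad \dot\Theta=\frac{u^2}{t}(2K\alpha^2-1)+2\alpha u^2G.$$

Wherever $\Theta<0$, (2.3) gives $\alpha G>(u^2/t)(u^2+2K\alpha^2)$. Using (2.3) again and $2K>4/3$, we get at such points

$$\frac{t}{u^2}\dot\Theta>2K\alpha^2-1+2u^2(u^2+2K\alpha^2)\ge1-4\alpha+6\alpha^2-\frac83\alpha^3\ge\frac16.$$

Hence $\Theta$ cannot become negative. $\square$

Inequality (2.1) yields a packing property, which will allow us to treat arbitrary solution sets. For $\vartheta>0$ put

$$\omega=e^{-\vartheta},\qquad M=\lceil\vartheta^{-2}\rceil,\qquad t_j=\omega^{M-j}.$$

Let $u_j=0$ for $j\le0$, $u_j=u(t_j)$ for $1\le j\le M$, and $u_j=1$ for $j>M$. Given $c>0$, put $\Lambda=2c^2/\vartheta^2$ and define, for $j\in\mathbb Z$ and $1\le i\le M$,

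$$H(j)=\omega^ju_{j-1}^2,\qquad \Gamma_i(j)=\omega^j\Big[(u_i^2-u_{i-1}^2)\,u_j^2\,\mathbf 1_{j\le i}+\Lambda(u_i-u_{i-1})^2\,\mathbf 1_{j=i}\Big].$$

**Lemma 2.4.** *Let $0<c<\sqrt K$. If $\vartheta$ is small enough, there are finitely supported probability distributions $\pi_1,\dots,\pi_M$ on $\{1,2,\dots\}$ such that*

$$\sum_{i=1}^M\sum_{d\ge1}\pi_i(d)\,\Gamma_i(j-d)\le H(j)\qquad\forall j\in\mathbb Z.\tag{2.4}$$

*Proof.* Write $|\Gamma_i|=\sum_j\Gamma_i(j)$. We have $t_j-t_{j-1}=(1-\omega)t_j$, and both $u'$ and $u/t$ are continuous on $[0,1]$. Riemann sums therefore give, as $\vartheta\to0$ and uniformly in $1\le i\le M$,

$$\frac{1-\omega}{\omega^M}\sum_{j>i}H(j)=1+\int_{t_i}^1\frac{u^2}{t^2}+o(1),$$

$$\frac{1-\omega}{\omega^M}\sum_{i'\ge i}|\Gamma_{i'}|=(1-u_i^2)\int_0^{t_i}\frac{u^2}{t^2}+\int_{t_i}^1(1-u^2)\frac{u^2}{t^2}+2c^2\int_{t_i}^1u'^2+o(1).$$

Here the jump from $u_0=0$ to $u_1$ contributes $O(t_1/\vartheta)=o(1)$. The difference of the right-hand sides is $\Theta(t_i)+2(K-c^2)\int_{t_i}^1u'^2+o(1)$. By (2.1) and $\Theta(1)=1$, its leading part has a positive minimum over $t_i\in[0,1]$. So for small $\vartheta$ there is $j^*>M$ such that

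$$\sum_{i'\ge i}|\Gamma_{i'}|<\sum_{j=i+1}^{j^*}H(j),\qquad1\le i\le M.\tag{2.5}$$

We construct the $\pi_i$ greedily, starting from zero. Call the left side of (2.4) the *load* at $j$, and call an index $i$ *complete* once $\pi_i$ has mass one. Visit $j=j^*,j^*-1,\dots,2$. At $j$, take the largest incomplete $i$ and increase $\pi_i(j-i)$ until the load at $j$ equals $H(j)$ or $i$ is complete. In the second case continue at $j$ with $i-1$. Stop when all indices are complete.

We check two properties by induction.

First, the load never exceeds $H$. For $d\ge1$, log-concavity shows that $\Gamma_i(j'-d)/H(j')$ is nondecreasing on $2\le j'\le i+d$, and the numerator vanishes outside this range. All pairs $(i,d)$ used up to the visit to $j$ satisfy $i+d\ge j$. Hence the bound at $j$ implies the bound at every $j'<j$. Loads at $j'>j$ do not change during this visit.

Second, after the visit to $j$, all indices $i\ge j-1$ are complete. Otherwise the positions $j,\dots,j^*$ would have been filled using only indices $i\ge j-1$, contrary to (2.5). Thus every shift used is at least one, and all indices are complete at the end. $\square$

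## 3. Optimal Linear Convergence Rate under Quadratic Growth

We proceed in three steps:

(i) a GPPA with inertia attains the exponent $2\sqrt2-2$;

(ii) a parallel method attains every exponent below $\sqrt K$;

(iii) no method attains an exponent above $\sqrt K$.

**Theorem 3.1** (One evaluation per round)**.** *Let $f\in\mathcal F_q$ with $0<q\le1/2$, and put*

$$\theta=\frac1{1+(2\sqrt2-2)\sqrt q},\qquad\beta=\theta\,\frac{2-\sqrt q}{2+\sqrt q}.$$

*Starting from $p_0\in\operatorname{dom}f$ and $y_0=0$, let*

$$x_{k+1}=p_k+\beta y_k,\qquad p_{k+1}=\operatorname{prox}(x_{k+1}),\qquad y_{k+1}=2p_{k+1}-x_{k+1}-p_k.\tag{3.1}$$

*Then $\Delta(p_k)\le(1+\sqrt2)\,\theta^{k-1}\Delta(p_0)$ for all $k\ge1$.*

*Proof.* Put $h=\sqrt{q/2}\le1/2$ and $e_k=p_k-\Pi_S(p_k)$. Drop the index $k$, and mark the index $k+1$ by a plus sign. Write $\Delta=\Delta(p)$, $Y=\|y\|^2$, $Z=\langle e,y\rangle$ and $D=\|e\|^2$, so that $\Delta\ge h^2D$.

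Let $g=x^+-p^+\in\partial f(p^+)$ and $w=p^+-p$. Then $\beta y=w+g$ and $y^+=w-g$. Since $\Delta^+-\Delta\le\langle g,w\rangle$,

$$4\Delta^++Y^+\le4\Delta+\beta^2Y.\tag{3.2}$$

Next, $Z^+=\beta Z+\langle e^+-e,\beta y\rangle-2\langle e^+,g\rangle$. We have $\langle e^+,g\rangle\ge\Delta^+$ and $\|e^+-e\|\le\|w\|\le(\|y^+\|+\beta\|y\|)/2$. Therefore

$$Z^++2\Delta^+-\tfrac14Y^+\le\beta Z+\tfrac34\beta^2Y.\tag{3.3}$$

The function $\operatorname{dist}^2(\cdot,S)$ is convex with $2$-Lipschitz gradient, so $D^+-D\le2\langle e^+,w\rangle-\|e^+-e\|^2$. Substituting $2w=y^++\beta y$ gives

$$D^+-Z^+\le D+\beta Z+\tfrac14\beta^2Y.\tag{3.4}$$

Add (3.2), (3.3) and (3.4) with the weights $1$, $a=4h$ and $b=2\sqrt2h^2$. The result is $\mathcal L^+\le\mathcal R$, where

$$\begin{aligned}\mathcal L&=(4+8h)\Delta+(1-h)Y+(a-b)Z+bD,\\ \mathcal R&=4\Delta+\beta^2\big(1+3h+h^2/\sqrt2\big)Y+\beta(a+b)Z+bD.\end{aligned}$$

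We claim that $\mathcal R\le\theta\mathcal L$. The terms in $Z$ agree, because $\beta(a+b)=\theta(a-b)$. The terms in $\Delta$ and $D$ contribute at least $[8h\theta-(1-\theta)(4+2\sqrt2)]\Delta=0$ to $\theta\mathcal L-\mathcal R$. The coefficient of $Y$ has the sign of

$$\frac{1-h}{\theta}\Big(1+\frac h{\sqrt2}\Big)^2-\Big(1-\frac h{\sqrt2}\Big)^2\Big(1+3h+\frac{h^2}{\sqrt2}\Big)=h^2\Big[\frac{15}{\sqrt2}-8-5(\sqrt2-1)h-\Big(2-\frac{3\sqrt2}4\Big)h^2\Big],$$

which is positive for $h\le1/2$. This proves the claim. Hence $\mathcal L_k\le\theta^{k-1}\mathcal R_0\le(4+2\sqrt2)\theta^{k-1}\Delta_0$.

Finally, $(1-h)Y+(a-b)Z\ge-\frac{(a-b)^2}{4(1-h)}D\ge-4h^2D$. Therefore $\mathcal L\ge4\Delta-(4-2\sqrt2)h^2D\ge2\sqrt2\,\Delta$, and the theorem follows. $\square$

**Remark 3.2.** For $k\ge1$, scheme (3.1) reads

$$x_{k+1}=(1-\gamma)x_k+\gamma\operatorname{prox}(x_k)+\beta(p_k-p_{k-1}),\qquad\gamma=1+\beta\in(1,2).$$

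It is thus the over-relaxed GPPA with one inertial term. The choice $p_0=\operatorname{prox}(x_0)$ gives $\Delta(p_0)\le\frac14\operatorname{dist}^2(x_0,S)$.

The next method starts accelerated runs at regular intervals and lets overlapping runs share their information.

**Theorem 3.3** (Parallel upper bound)**.** *For every $\varepsilon>0$ there are $M$, $C$ and $q_0>0$, depending only on $\varepsilon$, with the following property. For $0<q\le q_0$ there is an $M$-parallel method such that, for all $f\in\mathcal F_q$, $x_0$ and $N$,*

$$\operatorname{dist}^2(x_N,S)\le C\exp\big(-(\sqrt K-\varepsilon)\sqrt q\,N\big)\operatorname{dist}^2(x_0,S).$$

*Proof.* Choose $0<c'<c<\sqrt K$ with $c'>\sqrt K-\varepsilon$. Take $\vartheta,\omega,M,\Lambda,u_j,\pi_i$ from Lemma 2.4, and let $d^*$ be the largest shift in the supports of the $\pi_i$. Put

$$\ell=\Big\lceil\frac{\vartheta}{c'\sqrt q}\Big\rceil,\qquad\eta=\sqrt{qM\ell/2},\qquad m=(1-\eta)\frac q2.$$

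Since $\eta\to0$ as $q\to0$, for small $q$ we have

$$\eta<1,\qquad\frac{\vartheta}{\ell}\ge(\sqrt K-\varepsilon)\sqrt q,\qquad\frac1{(1-\eta)\ell^2}\le m\Lambda.\tag{3.5}$$

Let $P=\lfloor N/\ell\rfloor-M$ and $C=\omega^{-M-1}/(1-\omega)$. If $P<0$, it suffices to return $x_0$. Assume $P\ge0$.

**(i) The method.** There are runs $\rho=0,\dots,P$ and rounds $k=1,\dots,k^*$, where $k^*=(P+M)\ell\le N$. Let $v$ be the piecewise linear interpolant of $(u_j)_{j\in\mathbb Z}$, and put

$$A_k^\rho=v(k/\ell-\rho)^2,\qquad a_k^\rho=A_k^\rho-A_{k-1}^\rho.$$

Run $\rho$ is *active* in round $k$ if its *stage* $i=\lceil k/\ell\rceil-\rho$ lies in $\{1,\dots,M\}$. At most $M$ runs are active in any round. Given a point $z_k^\rho$, specified below, an active run computes

$$x_k^\rho=\frac{A_{k-1}^\rho p_{k-1}^\rho+a_k^\rho z_k^\rho}{A_k^\rho},\qquad p_k^\rho=\operatorname{prox}(x_k^\rho),\qquad g_k^\rho=x_k^\rho-p_k^\rho.\tag{3.6}$$

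In its first round $A_{k-1}^\rho=0$, so no initial point is needed. Sums over the rounds of a run include only its active rounds.

To specify $z_k^\rho$, introduce variables $s=(s_\rho)_{-d^*\le\rho\le P}$ with $s_\rho\in\mathbb R^n$. For $\rho\ge0$ let $L_i^\rho s=\sum_d\pi_i(d)s_{\rho-d}$, and write $L_{[k]}^\rho$ for $L_i^\rho$ when $i$ is the stage of run $\rho$ in round $k$. For $\rho\ge0$ define

$$(T_ks)_\rho=s_\rho-\sum_{t>k}a_t^\rho L_{[t]}^\rho s,\qquad X_k^\rho=\sum_{t\le k}a_t^\rho z_t^\rho.$$

For $\rho<0$ put $(T_ks)_\rho=s_\rho$ and $X_k^\rho=x_0$. All shifts are positive, so $T_k$ is unit lower triangular and hence invertible. Let

$$Q_k(s)=m\sum_\rho\omega^{-\rho}\|(T_ks)_\rho-X_k^\rho\|^2+\sum_{t=1}^kE_t(s),$$

$$E_t(s)=\sum_{\rho\text{ active in }t}\omega^{-\rho}\Big(a_t^\rho\langle g_t^\rho,L_{[t]}^\rho s-z_t^\rho\rangle+(1-\eta)A_t^\rho\|g_t^\rho\|^2\Big).$$

In round $k$ the method chooses $s^k$ and the points $z_k^\rho$ so that

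$$s^k\text{ minimizes }Q_k-E_k,\qquad z_k^\rho=L_{[k]}^\rho s^k\ \text{ for all active }\rho.\tag{3.7}$$

The minimization is with the $z_k^\rho$ held fixed. Thus (3.7) is a square linear system whose data come from earlier rounds. In its homogeneous version the minimum is zero, so $(T_ks^k)_\rho=a_k^\rho L_{[k]}^\rho s^k$ for active $\rho$ and $(T_ks^k)_\rho=0$ otherwise. This says $T_{k-1}s^k=0$, whence $s^k=0$. Therefore (3.7) has a unique solution.

The output is $x_N=X_{k^*}^P$.

**(ii) An inequality for $T_k$.** Fix $k\ge1$ and put $j=\lceil k/\ell\rceil$. We claim that every $\delta=(\delta_\rho)$ satisfies

$$\sum_\rho\omega^{-\rho}\|(T_k\delta)_\rho\|^2\ge\Lambda\sum_{\rho\text{ active}}\omega^{-\rho}(u_{j-\rho}-u_{j-\rho-1})^2\|L_{[k]}^\rho\delta\|^2.\tag{3.8}$$

For $\rho\ge0$ we have $\delta_\rho=(T_k\delta)_\rho+\sum_{t>k}a_t^\rho L_{[t]}^\rho\delta$ and $A_k^\rho+\sum_{t>k}a_t^\rho=1$. Convexity of $\|\cdot\|^2$ and the bounds $u_{j-\rho-1}^2\le A_k^\rho\le u_{j-\rho}^2$ give

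$$\begin{aligned}\|(T_k\delta)_\rho\|^2&\ge A_k^\rho\Big(\|\delta_\rho\|^2-\sum_{t>k}a_t^\rho\|L_{[t]}^\rho\delta\|^2\Big)\\&\ge u_{j-\rho-1}^2\|\delta_\rho\|^2-u_{j-\rho}^2\sum_{i=\max\{1,j-\rho\}}^M(u_i^2-u_{i-1}^2)\|L_i^\rho\delta\|^2.\end{aligned}$$

For $\rho<0$ we simply have $\|(T_k\delta)_\rho\|^2\ge u_{j-\rho-1}^2\|\delta_\rho\|^2$. Hence $\omega^j$ times the difference of the two sides of (3.8) is at least

$$\sum_\rho H(j-\rho)\|\delta_\rho\|^2-\sum_{\rho\ge0}\sum_{i=1}^M\Gamma_i(j-\rho)\|L_i^\rho\delta\|^2.$$

Now use $\|L_i^\rho\delta\|^2\le\sum_d\pi_i(d)\|\delta_{\rho-d}\|^2$. By (2.4), the resulting coefficient of each $\|\delta_\rho\|^2$ is nonnegative. This proves (3.8).

**(iii) The functions $Q_k$ are nonnegative.** Clearly $Q_0\ge0$. By (3.7), $(Q_k-E_k)(s^k)=Q_{k-1}(s^k)$ and

$$Q_k(s^k+\delta)=Q_{k-1}(s^k)+m\sum_\rho\omega^{-\rho}\|(T_k\delta)_\rho\|^2+E_k(s^k+\delta).$$

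For a run at stage $i$, suppressing the indices $k$ and $\rho$,

$$a\langle g,L\delta\rangle+(1-\eta)A\|g\|^2\ge-\frac{a^2\|L\delta\|^2}{4(1-\eta)A}\ge-\frac{(u_i-u_{i-1})^2}{(1-\eta)\ell^2}\|L\delta\|^2.$$

The last step uses $a\le2\sqrt A\,(u_i-u_{i-1})/\ell$. Together with (3.5) and (3.8), this gives $Q_k(s^k+\delta)\ge Q_{k-1}(s^k)$ for all $\delta$. By induction, $Q_k\ge0$.

**(iv) Use of quadratic growth.** Let $p^\rho$ be the last proximal point of run $\rho$, and put $X^\rho=X_{k^*}^\rho$. Set $s_\rho^*=\Pi_S(p^\rho)$ for $\rho\ge0$ and $s_\rho^*=\Pi_S(x_0)$ for $\rho<0$. Each $L_{[k]}^\rho s^*$ lies in $S$, because $S$ is convex.

Fix $\rho\ge0$ and suppress it. The subgradient inequality and (3.6) give

$$A_k\Delta(p_k)-A_{k-1}\Delta(p_{k-1})\le a_k\langle g_k,z_k-L_{[k]}s^*\rangle-A_k\|g_k\|^2.$$

Summing over the run and using (QG), we obtain

$$\frac q2\|p-s_\rho^*\|^2+\sum_k\Big(a_k\langle g_k,L_{[k]}s^*-z_k\rangle+A_k\|g_k\|^2\Big)\le0.\tag{3.9}$$

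By (3.6), $X-p=\sum_kA_kg_k$, so $\|X-p\|^2\le M\ell\sum_kA_k\|g_k\|^2$. Young's inequality now gives

$$m\|X-s_\rho^*\|^2\le\frac q2\|p-s_\rho^*\|^2+\frac q{2\eta}\|X-p\|^2\le\frac q2\|p-s_\rho^*\|^2+\eta\sum_kA_k\|g_k\|^2.$$

Since $T_{k^*}$ is the identity, this and (3.9) show that every run contributes a nonpositive amount to $Q_{k^*}(s^*)$. Only the indices $\rho<0$ remain, so

$$Q_{k^*}(s^*)\le\frac m{1-\omega}\operatorname{dist}^2(x_0,S).$$

The variable $s_P$ occurs in $Q_{k^*}$ only through $m\omega^{-P}\|s_P-X^P\|^2$. Replacing $s_P^*$ by $X^P$ and using $Q_{k^*}\ge0$, we find $Q_{k^*}(s^*)\ge m\omega^{-P}\|s_P^*-X^P\|^2$. Therefore

$$\operatorname{dist}^2(x_N,S)\le\frac{\omega^P}{1-\omega}\operatorname{dist}^2(x_0,S)\le Ce^{-\vartheta N/\ell}\operatorname{dist}^2(x_0,S),$$

and (3.5) finishes the proof. $\square$

We now show that no amount of parallelism improves on $\sqrt K$.

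**Theorem 3.4** (Lower bound)**.** *For every $\varepsilon>0$ there is $q_0>0$ with the following property. Let $0<q\le q_0$, and let $M,N\ge1$ be arbitrary. For every $M$-parallel method started at $x_0=0$, there is a function in $\mathcal F_q$, in a dimension depending on $M$, $N$ and $q$, with a unique minimizer $x^*\ne0$ such that*

$$\|x_N-x^*\|^2\ge\frac{\sqrt q}2\exp\big(-(\sqrt K+\varepsilon)\sqrt q\,N\big)\|x_0-x^*\|^2.$$

*Proof.* Put

$$r=(\sqrt K+\varepsilon)\sqrt q,\qquad\ell=\lceil r^{-1/2}\rceil,\qquad\chi=\frac{\ell}{\ell-1},\qquad J=N+\ell,\qquad b_j=e^{-rj/2}\quad(j\in\mathbb Z).$$

All $o(\cdot)$ terms below refer to $q\to0$ with $\varepsilon$ fixed, and are uniform in everything else. Note that $r\ell\to0$ and $\chi\to1$.

Let $\mathcal T$ be the set of nonincreasing sequences $(s_j)_{j\le J+1}$ with $s_j=rb_j^2$ for $j\le0$ and $s_{J+1}=0$. It is a compact convex set in the variables $s_1,\dots,s_J$. Define

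$$\tau_j(s)=\frac1\ell\sum_{i=j-\ell+1}^js_i,\qquad w_j(s)=s_j-s_{j+1}-\chi\frac{\tau_j(s)^2}{b_j^2},\qquad\Phi(y,s)=\sum_{j=0}^Jw_j(s)\frac{y_j}{b_j}.$$

On the box $B=\prod_{j=0}^J[0,b_j]$ let $f(y)=\max_{s\in\mathcal T}\Phi(y,s)$, and let $f=+\infty$ outside $B$. Then $f$ is proper, closed and convex, and $f(0)=0$.

**(i) A proximal step reveals at most one coordinate.** Let $0\le k\le N$ and $0<\lambda'\le1$, and suppose that $x_j=b_j$ for all $j\ge k$. We claim that $\operatorname{prox}_{\lambda',f}(x)_j=b_j$ for all $j>k$.

Let $\mathcal T_k$ consist of the $s\in\mathcal T$ with $s_j=0$ for $j>k$. The function $\Phi(y,s)+\|y-x\|^2/(2\lambda')$ is convex in $y\in B$ and concave in $s$. It therefore has a saddle point $(p,\bar s)$ on $B\times\mathcal T_k$.

Here $p_j$ is the projection of $x_j-\lambda'w_j(\bar s)/b_j$ onto $[0,b_j]$. Put $A_j=p_j/b_j$. Since $w_j(\bar s)\le0$ for $j>k$ and $w_k(\bar s)\le\bar s_k$,

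$$A_j=1\quad(j>k),\qquad1-A_k\le\bar s_k/b_k^2.\tag{3.10}$$

For $j>k+1$ we get $\partial_{s_j}\Phi(p,\bar s)\le A_j-A_{j-1}=0$. Moreover, $\tau_{k+i}(\bar s)\ge(\ell-i)\bar s_k/\ell$, so

$$\partial_{s_{k+1}}\Phi(p,\bar s)=1-A_k-\frac{2\chi}{\ell}\sum_{i=1}^{\ell}\frac{\tau_{k+i}(\bar s)}{b_{k+i}^2}\le1-A_k-\frac{\bar s_k}{b_k^2}\le0.$$

Every $s\in\mathcal T$ is the sum of an element of $\mathcal T_k$ and a nonnegative sequence supported on $j>k$. Thus $\bar s$ satisfies the first-order condition for maximizing the concave function $\Phi(p,\cdot)$ over all of $\mathcal T$. Hence $(p,\bar s)$ is a saddle point on $B\times\mathcal T$, and $p=\operatorname{prox}_{\lambda',f}(x)$. The claim follows from (3.10).

**(ii) Quadratic growth.** Fix $y\in B$. We show that $f(y)\ge\frac q2\|y\|^2$. Define $s\in\mathcal T$ recursively by

$$s_{j+1}=\max\big\{0,\ s_j-\chi\tau_j^2/b_j^2-qb_jy_j\big\},\qquad0\le j<J.$$

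Let $T$ be the first index in $\{0,\dots,J\}$ with $s_T-\chi\tau_T^2/b_T^2\le qb_Ty_T$. If there is none, then $w_j\ge qb_jy_j$ for $0\le j\le J$, and $f(y)\ge q\|y\|^2$.

Otherwise $s_j>0$ for $j\le T$ and $s_j=0$ for $j>T$. Using $\tau_j\ge s_j$ and $1-e^{-r}\le r$ for the negative indices, we have

$$w_j\le0\quad(j<0),\qquad w_j=qb_jy_j\quad(0\le j<T),\qquad w_T\le qb_Ty_T.\tag{3.11}$$

The numbers $\alpha_j=s_j/b_j^2$ are at most $r$. Indeed, $\alpha_0=r$, and inductively $\alpha_{j+1}\le e^r\alpha_j(1-\alpha_j)\le r$ when $r\le1/2$.

Put $E=\sum_{0\le j<T}y_j^2$ and $R=b_T^2/(1-e^{-r})$, so that $\|y\|^2\le E+R$. We have $w_j\ge-\chi r^2e^{2r\ell}b_T^2$ for $T\le j<T+\ell$, and $w_j=0$ for larger $j$. Hence

$$f(y)\ge\Phi(y,s)\ge qE-\chi\ell r^3e^{2r\ell}R=qE-o(q)R.\tag{3.12}$$

It remains to bound $E$ from below. Define $v_T=1$ and $v_{j-1}=(1-\alpha_j)v_j$ for $j\le T$, and let

$$I=\sum_{j\le T}b_j^2(v_j-v_{j-1})^2=\sum_{j\le T}\frac{s_j^2v_j^2}{b_j^2}>0,\qquad W=\sum_{j\le T}b_j^2v_j^4.$$

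These series converge geometrically, since $\alpha_j=r$ for $j\le0$. Summation by parts gives

$$\sum_{j\le T}(s_j-s_{j+1})v_j^2=\sum_{j\le T}s_j(v_j^2-v_{j-1}^2)\ge(2-r)I.$$

Jensen's inequality for the averages $\tau_j$ gives

$$\chi\sum_{j\le T}\frac{\tau_j^2v_j^2}{b_j^2}\le\chi e^{r\ell}(1-r)^{-2\ell}I=(1+o(1))I.$$

Subtracting, and using (3.11) and the Cauchy–Schwarz inequality, we obtain

$$(1-o(1))I\le\sum_{j\le T}w_jv_j^2\le q\sqrt{E+b_T^2}\,\sqrt W.\tag{3.13}$$

Let $\bar v$ be the piecewise linear function on $[0,1]$ with $\bar v(0)=0$ and $\bar v(b_T^2/b_j^2)=v_j$ for $j\le T$. Then

$$\int_0^1\bar v'^2=\frac I{b_T^2(1-e^{-r})},\qquad\int_0^1\frac{\bar v^4}{t^2}\ge\sum_{j\le T}v_{j-1}^4(e^r-1)\frac{b_j^2}{b_T^2}\ge\frac{r(1-r)^4W}{b_T^2}.$$

The definition (1.3) of $K$ now gives $\sqrt W\le(1+o(1))KI/(r^2\sqrt R)$. Inserting this into (3.13), we find

$$\sqrt{E+b_T^2}\ge(1-o(1))\frac{r^2}{qK}\sqrt R=(1-o(1))\Big(1+\frac{\varepsilon}{\sqrt K}\Big)^2\sqrt R.$$

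Since $b_T^2\le rR$, we have $E\ge(1+\varepsilon)R$ for small $q$. Then (3.12) yields

$$f(y)-\frac q2\|y\|^2\ge\frac q2(E-R)-o(q)R\ge0.$$

**(iii) Arbitrary methods.** Let $n=MN+J+2$ and $b=(b_0,\dots,b_J)$. For a matrix $U$ with orthonormal columns $U_0,\dots,U_J\in\mathbb R^n$, put $f_U(x)=f(b+U^{\top}x)$ on the range of $U$, and $f_U=+\infty$ elsewhere. By (ii), $f_U\in\mathcal F_q$, and its unique minimizer is $x^*=-Ub$. Moreover,

$$\operatorname{prox}_{\lambda',f_U}(x)=U\big(\operatorname{prox}_{\lambda',f}(b+U^{\top}x)-b\big).$$

We choose the columns while the method runs. Each new column is orthogonal to the earlier columns and to all points submitted so far. Column $U_k$ is chosen after the queries of round $k+1$ have been submitted. By (i), the answers in that round depend only on $U_0,\dots,U_k$, so they are consistent with all later choices.

After the last round, choose $U_N,\dots,U_J$ orthogonal to $x_N$ as well. Then

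$$\|x_N-x^*\|^2\ge b_N^2\ge(1-e^{-r})e^{-rN}\|b\|^2.$$

Since $\|b\|=\|x_0-x^*\|$ and $1-e^{-r}\ge\sqrt q/2$ for small $q$, the theorem follows. $\square$

The same exponent governs smooth minimization.

**Corollary 3.5.** *Consider convex functions $F$ with $L$-Lipschitz gradient and $F-F^*\ge\frac\mu2\operatorname{dist}^2(\cdot,S)$, and put $\kappa=L/\mu$. Theorems 3.3 and 3.4 hold for this class with $q=1/\kappa$, when each query returns the value and gradient of $F$.*

*Proof.* By Moreau [10], the convex functions with $L$-Lipschitz gradient are exactly the envelopes $F(x)=\min_y\{f(y)+\frac L2\|y-x\|^2\}$ of proper closed convex functions $f$. With $p=\operatorname{prox}_{1/L,f}(x)$ we have $\nabla F(x)=L(x-p)$ and $F(x)=f(p)+\frac L2\|x-p\|^2$, so the two kinds of query are equivalent. The functions $f$ and $F$ have the same minimizers and the same optimal value.

Since $f\ge F$, we have $f/L\in\mathcal F_{1/\kappa}$. The method of Theorem 3.3 uses only $\lambda'=1$, so it applies. Conversely, if $f/L\in\mathcal F_{1/(\kappa-1)}$, then $F-F^*\ge\frac\mu2\operatorname{dist}^2(\cdot,S)$. Theorem 3.4, applied with $\varepsilon/2$ and $q=1/(\kappa-1)$, gives the lower bound for large $\kappa$. $\square$

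**Remark 3.6.** By Lemma 2.3, $2/\sqrt K>2.32$. For ill-conditioned problems at high accuracy, replacing strong convexity by quadratic growth with the same constant therefore multiplies the worst-case number of rounds by more than $2.3$. Also $(2\sqrt2-2)/\sqrt K>0.96$. In the same regime, no deterministic method, parallel or not, can save $4\%$ of the rounds that Theorem 3.1 guarantees for (3.1).

## 4. Conclusion

For convex functions with global quadratic growth, the optimal exponent of deterministic parallel proximal methods as $q\to0$ is $\sqrt K$, where $K$ is the Hardy–Sobolev constant (1.3). It is the same for a unique minimizer as for an arbitrary solution set, and it is less than half of the exponent available under strong convexity. With one evaluation per round, the over-relaxed GPPA with inertia comes within $4\%$ of it. The exact exponent for one evaluation per round, and the effect of randomization, are not determined here.
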